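# THE COMPOSITE IMPLICIT VISCOSITY EXTRAGRADIENT ALGORITHM WITH INCONSISTENT CONSTRAINTS: AN EXACT CONVERGENCE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng's composite implicit viscosity extragradient algorithm seeks a common solution of a system of variational inequalities and the fixed point problems of countably many nonexpansive mappings and an asymptotically nonexpansive mapping $T$ in a Hilbert space. We study it when no common solution exists. For a constant implicit weight, and under the usual conditions on the other parameters, we determine exactly which monotone bounds on $T^{n+1}-T^n$ guarantee strong convergence for all data whose limit equation is solvable. With viscosity weights of order $n^{-p}$, $0<p\le1$, the bound $O(n^{-q})$ on bounded sets does so if and only if $q>1+p/2$. On a bounded domain, if $T^n$ converges uniformly at a known rate, suitable parameters make the algorithm converge to a solution of a variational inequality over $\mathrm{Fix}(T)$. Without a known rate, no deterministic method based on values of $T$ always achieves this, even in $\mathbf R^3$.

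*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Asymptotically nonexpansive mapping, inconsistent constraints, variational inequality, implicit viscosity method.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_K$ is the metric projection onto a closed convex set $K$, and $\mathrm{Fix}(U)$ is the set of fixed points of $U$. A mapping $T:C\to C$ is asymptotically nonexpansive if each $T^n$ is $(1+\theta_n)$-Lipschitz, where $0\le\theta_n\to0$. An operator $A:C\to H$ is $\alpha$-inverse-strongly monotone, for $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

For $A_1,A_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities asks for $u^*,v^*\in C$ with

$$
\begin{cases}\langle \mu_1A_1v^*+u^*-v^*,u-u^*\rangle\ge0&\forall u\in C,\\ \langle \mu_2A_2u^*+v^*-u^*,v-v^*\rangle\ge0&\forall v\in C.\end{cases}\tag{1.1}
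$$

By [7], the first components of its solutions are the fixed points of $G:=P_C(I-\mu_1A_1)P_C(I-\mu_2A_2)$.

Following [4, 8], Ceng [6] combined (1.1) with the fixed point problems of $T$ and of nonexpansive mappings $S_0,S_1,\dots$ in the scheme

$$
y_n=t_nx_n+(1-t_n)W_nGx_{n+1},\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^ny_n.\tag{1.2}
$$

Here $f$ is a contraction and $W_n$ is the $W$-mapping of $S_0,\dots,S_n$. The parameters satisfy

(i) $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\gamma_n>0$;

(ii) $\theta_n/\alpha_n\to0$;

(iii) $0<\liminf t_n\le\limsup t_n<1$.

He assumed that $\Omega:=\bigcap_n\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(T)$ is nonempty. He showed that, if $T^{n+1}x_n-T^nx_n\to0$, strong convergence to a point of $\Omega$ is equivalent to $x_{n+1}-x_n\to0$. Under further conditions on the parameters, he deduced convergence when the numbers

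$$
\sup_{x\in D}\|T^{n+1}x-T^nx\|,\qquad D\subset C\text{ bounded},\tag{1.3}
$$

are summable [6, Theorem 3.3] or merely tend to zero [6, Theorem 3.4]. The recent quantitative study [19] of related schemes also concerns common solutions.

The assumption $\Omega\neq\emptyset$ is hard to verify, and small changes of the data can destroy it. We ask what (1.2) does without it.

For projection and splitting methods the inconsistent case has a large literature; see [5, 9, 10]. The particular difficulty in (1.2) is the growing power $T^n$. When $\Omega=\emptyset$, the steps need not have a common fixed point, so results on sequences of mappings such as [1] do not apply. If $T^n\to R$, one can regard $T^n-R$ as an error, as in [12, 17]. This requires the error to be summable or $o(\alpha_n)$. When $\alpha_n\asymp n^{-p}$ and (1.3) is $O(n^{-q})$, it leads to the condition $q>1+p$.

We show that the exact condition is $q>1+p/2$. More precisely, let (i) and (ii) hold, let $t_n=t\in(0,1)$, and suppose that $\{S_nz\}$ is bounded for some $z$, so that $W=\lim W_n$ exists. Any limit of $\{x_n\}$ belongs to

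$$
\Omega_t:=\{x\in C:\ T^n(tx+(1-t)WGx)\to x\}.\tag{1.4}
$$

Theorem 3.5 characterizes the nonincreasing bounds on (1.3) which give strong convergence for all data with $\Omega_t\ne\emptyset$. Sufficiency comes from the identity $RT^n=R$, which makes the error enter only through its square. Necessity comes from a planar example in which $x_{n+1}-x_n\to0$ although $\{x_n\}$ diverges. For the classical weights $\alpha_n\asymp1/n$ the critical exponent is $3/2$, so summability of (1.3) is not enough.

The set $\Omega_t$ depends on $T$ and not only on $\mathrm{Fix}(T)$. We therefore also consider

$$
\Sigma:=\{x\in\mathrm{Fix}(T):\ \langle x-WGx,z-x\rangle\ge0\ \ \forall z\in\mathrm{Fix}(T)\},\tag{1.5}
$$

the solution set of a hierarchical problem in the sense of [13, 14]. If $C$ is bounded and $T^n$ converges uniformly at a known rate, suitable parameters with $t_n\to1$ give convergence to a point of $\Sigma$ (Theorem 3.7). The use of two vanishing parameters is taken from [13, 14].

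Hierarchical and penalty methods commonly tie their parameters to the regularity of the constraint; see also [2]. Theorem 3.8 shows that every deterministic method based on values of $T$ needs some such information. Obstructions to reaching a given accuracy in a prescribed number of steps are known for simple bilevel problems [18], whereas ours concerns convergence in the limit.

## 2. Preliminaries

The following facts are standard; see [3].

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex.*

(i) *For $x\in K$, $x=P_Ky$ if and only if $\langle y-x,z-x\rangle\le0$ for all $z\in K$.*

(ii) *For a finite convex combination, $\|\sum_i l_iz_i\|^2=\sum_il_i\|z_i\|^2-\sum_{i<j}l_il_j\|z_i-z_j\|^2$.*

(iii) $\|y+z\|^2\le\|y\|^2+2\langle z,y+z\rangle$.

(iv) *If $U:K\to K$ is nonexpansive, then $\mathrm{Fix}(U)$ is closed and convex, and it is nonempty if $K$ is bounded. Moreover, $I-U$ is $\frac12$-inverse-strongly monotone, and $z_n\rightharpoonup z$, $z_n-Uz_n\to0$ imply $Uz=z$.*

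Fix $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We call a sequence $r_n\ge0$ **negligible** if for every $\zeta>0$ there is $N$ such that

$$
\sum_{k=m}^nr_k\le\zeta\Big(1+\sum_{k=m}^n\alpha_k\Big)\qquad\forall n\ge m\ge N.\tag{2.1}
$$

Summable sequences and sequences of order $o(\alpha_n)$ are negligible, while $\{\alpha_n\}$ is not. Negligible sequences tend to zero. Their sums, positive multiples and nonnegative minorants are negligible.

The next lemma adapts those of Xu [17] and He and Yang [11] to negligible errors.

**Lemma 2.2.** *Let $a_n,c_n\ge0$, $\kappa_n\in(0,1]$ and $s_n>0$. Let $\{b_n\}$ be bounded and $\{r_n\}$ negligible, and suppose that for large $n$*

$$
a_{n+1}\le(1-\kappa_n)a_n+\kappa_nb_n-s_nc_n+r_n.
$$

*Assume that $\liminf\kappa_n/\alpha_n>0$, that $\kappa_n/s_n\to0$, and that $\limsup_kb_{n_k}\le0$ for every subsequence with $c_{n_k}\to0$. Then $a_n\to0$.*

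*Proof.* Fix $\zeta>0$. For large $n$ we have $\kappa_nb_n-s_nc_n\le\zeta\kappa_n$. Otherwise $b_n>\zeta+(s_n/\kappa_n)c_n$ along a subsequence, and on it $c_n\to0$ and $b_n>\zeta$, which is impossible. Hence there is $N$ such that, for $n\ge m\ge N$,

$$
a_{n+1}\le a_n-\kappa_n(a_n-\zeta)+r_n,\qquad\sum_{k=m}^nr_k\le\zeta\Big(1+\sum_{k=m}^n\kappa_k\Big).
$$

If $a_k\ge3\zeta$ for $m\le k\le n$, summation gives

$$
a_{n+1}\le a_m+\zeta-\zeta\sum_{k=m}^n\kappa_k.\tag{2.2}
$$

Since $\sum\kappa_k=\infty$, there is $l\ge N$ with $a_l<3\zeta$. Also, $a_k<3\zeta$ with $k\geq N$ implies $a_{k+1}\le3\zeta+r_k\le5\zeta$. Together with (2.2), this gives $a_n\le6\zeta$ for all $n\ge l$. □

Given nonexpansive $S_n:C\to C$ and $0<\lambda_n\le\bar\lambda<1$, define

$$
U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I\quad(0\le k\le n),\qquad W_n=U_{n,0}.
$$

We call $U$ averaged if, for some $\nu>0$ and all $x,y$ in its domain,

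$$
\|Ux-Uy\|^2\le\|x-y\|^2-\nu\|(I-U)x-(I-U)y\|^2.\tag{2.3}
$$

**Lemma 2.3.** *Suppose that $\{S_nz\}$ is bounded for some $z\in C$. Let $A_1,A_2$ be $\alpha$- and $\beta$-inverse-strongly monotone, with $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$. Then $W_n$ converges to a mapping $W$, with error $O(\bar\lambda^n)$ uniformly on bounded sets. The mappings $W$, $G$ and $WG$ are averaged.*

*Proof.* As in [16], the recursion gives $\|W_{n+1}x-W_nx\|\le\bar\lambda^{n+2}\|S_{n+1}x-x\|$. This proves the first assertion.

Inequality (2.3) holds for $P_C$ with $\nu=1$, for $I-\mu_1A_1$ with $\nu=(2\alpha-\mu_1)/\mu_1$, and likewise for $I-\mu_2A_2$. By Lemma 2.1(ii) it holds for every $W_n$, and hence for $W$, with $\nu=(1-\lambda_0)/\lambda_0$. A composition of two mappings with constants $\nu_1,\nu_2$ satisfies (2.3) with $\nu=\frac12\min\{\nu_1,\nu_2\}$. □

If $\bigcap_n\mathrm{Fix}(S_n)$ is nonempty, it equals $\mathrm{Fix}(W)$ [16]. The following inequality is the source of the square in our criterion.

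**Lemma 2.4.** *Let $T:C\to C$ be asymptotically nonexpansive, and suppose that $T^nx\to Rx$ for all $x\in C$. Then $R$ is a nonexpansive retraction onto $\mathrm{Fix}(T)$, and for all $y,z\in C$,*

$$
\|T^ny-Rz\|^2\le(1+\theta_n)^2\|y-z\|^2+2\|T^ny-Ry\|\,\|T^nz-Rz\|.\tag{2.4}
$$

*Proof.* The mapping $R$ is nonexpansive because $\theta_n\to0$. It fixes $\mathrm{Fix}(T)$ pointwise, and $RT=R=TR$ by the continuity of $T$. Thus it is a retraction onto $\mathrm{Fix}(T)$.

Put $e=T^nz-Rz$. Then

$$
\|Rz-Ry\|=\|R(T^nz)-R(Ry)\|\le\|Rz+e-Ry\|,
$$

so $2\langle e,Ry-Rz\rangle\le\|e\|^2$. Therefore

$$
\begin{aligned}
\|T^ny-Rz\|^2&=\|T^ny-T^nz\|^2+2\langle e,T^ny-Rz\rangle-\|e\|^2\\
&\le\|T^ny-T^nz\|^2+2\langle e,T^ny-Ry\rangle,
\end{aligned}
$$

and (2.4) follows. □

## 3. Main results

The following hypotheses are in force throughout this section.

- The mappings $S_n,A_1,A_2$ and the numbers $\lambda_n,\mu_1,\mu_2$ are as in Lemma 2.3.
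- $f:C\to C$ is a contraction with constant $\delta\in[0,1)$.
- $\alpha_n,\gamma_n,t_n\in(0,1)$ and $\beta_n\ge0$ satisfy condition (i) of Section 1.
- $T:C\to C$ is asymptotically nonexpansive, with $\theta_n/\alpha_n\to0$.

No common solution is assumed. We write $F=\mathrm{Fix}(T)$, $V=WG$ and $B=I-V$. When $T^n\to R$ pointwise, we put

$$
\varepsilon_n(D)=\sup_{x\in D}\|T^nx-Rx\|.
$$

**Algorithm 3.1** ([6]). From an arbitrary initial point in $C$, generate

$$
\begin{cases}y_n=t_nx_n+(1-t_n)W_nGx_{n+1},\\ w_n=T^ny_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nw_n.\end{cases}\tag{3.1}
$$

The recursion starts at an index from which on $\theta_n\le(1-\delta)\alpha_n/2$, which is $n=0$ for nonexpansive $T$. Each step is uniquely solvable by the contraction principle, since $\gamma_n(1+\theta_n)<1$.

We record two consequences of (3.1). First,

$$
\gamma_n(w_n-x_n)=x_{n+1}-x_n-\alpha_n(f(x_n)-x_n).\tag{3.2}
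$$

Second, for $x^*\in C$ put $a_n=\|x_n-x^*\|^2$ and $\pi_n=\langle f(x^*)-x^*,x_{n+1}-x^*\rangle$. Splitting off $\alpha_n(f(x^*)-x^*)$ by Lemma 2.1(iii) and then using Lemma 2.1(ii), we obtain

$$
a_{n+1}\le(\delta\alpha_n+\beta_n)a_n+\gamma_n\|w_n-x^*\|^2-\beta_n\gamma_n\|w_n-x_n\|^2+2\alpha_n\pi_n.\tag{3.3}
$$

**Proposition 3.2.** *Suppose that $T^n\to R$ pointwise, and let $t\in(0,1)$. The sets $\Omega_t$ and $\Sigma$ are closed convex subsets of $F$, and they are nonempty if $F$ is bounded. They coincide if $R=P_F$ on $C$. If $\Omega\ne\emptyset$, both equal $\Omega$.*

*Proof.* With $Q=tI+(1-t)V$ we have $\Omega_t=\mathrm{Fix}(RQ)$ and $\Sigma=\mathrm{Fix}(P_FQ)$. Both mappings are nonexpansive and take their values in the closed convex set $F=\mathrm{Fix}(R)$. This proves all but the last assertion.

Clearly $\Omega\subset\Omega_t\cap\Sigma$. If $z\in\Omega$ and $x\in\Omega_t\cup\Sigma$, then $\|x-z\|\le\|Qx-z\|$. Hence

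$$
\|x-z\|\le\|WGx-z\|\le\|Gx-z\|.
$$

Applying (2.3) to $G$ and then to $W$ gives $Gx=x$ and $Wx=x$. Thus $x\in\Omega$. □

**Theorem 3.3.** *Suppose that $T^n\to R$ and that $\{\varepsilon_n(D)^2\}$ is negligible for every bounded $D\subset C$. Suppose also that $\{|t_n-t|\}$ is negligible for some $t\in(0,1)$. Then the sequence of Algorithm 3.1 converges strongly if and only if $\Omega_t\ne\emptyset$. Its limit is the unique $x^*\in\Omega_t$ satisfying*

$$
\langle(I-f)x^*,x-x^*\rangle\ge0\qquad\forall x\in\Omega_t.
$$

*Proof.* The hypotheses imply $t_n\to t$ and $\varepsilon_n(D)\to0$. Put $Q=tI+(1-t)V$.

**Step 1.** *If $\{x_n\}$ is bounded and $x_{n_k+1}-x_{n_k}\to0$, then all weak cluster points of $\{x_{n_k+1}\}$ lie in $\Omega_t$.*

The sequence $\{y_n\}$ is bounded, so $w_n-Ry_n\to0$. Along the subsequence, $w_n-x_n\to0$ by (3.2), and $y_n-Qx_n\to0$ by Lemma 2.3. Thus $x_{n_k}-RQx_{n_k}\to0$, and Lemma 2.1(iv) applies.

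In particular, convergence of $\{x_n\}$ forces $\Omega_t\ne\emptyset$. From now on assume $\Omega_t\ne\emptyset$. Let $x^*$ be the fixed point of the contraction $P_{\Omega_t}f$, which is the unique solution of the stated inequality. Put $y^*=Qx^*$, so that $Ry^*=x^*$.

**Step 2.** *The sequence $\{x_n\}$ is bounded.*

Let $D_0=\{y\in C:\|y-y^*\|\le1\}$ and $\rho_n=\varepsilon_n(D_0)^2$. By (2.4), $\|T^ny-x^*\|\le1+\theta_n+\rho_n$ for $y\in D_0$. For $y\notin D_0$, apply this at the point of the segment $[y^*,y]$ at distance $1$ from $y^*$, and use the Lipschitz bound on the rest of the segment. We get

$$
\|T^ny-x^*\|\le(1+\theta_n)\max\{1,\|y-y^*\|\}+\rho_n\qquad\forall y\in C.\tag{3.4}
$$

Put $m_n=\max\{1,\|x_n-x^*\|\}$ and $L=1+\|f(x^*)-x^*\|$. Then

$$
\|y_n-y^*\|\le t_nm_n+(1-t_n)m_{n+1}+e_n,
$$

where $e_n=\|t_nx^*+(1-t_n)W_nGx^*-y^*\|=O(|t_n-t|+\bar\lambda^n)$ is negligible. By (3.1) and (3.4),

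$$
m_{n+1}\le\alpha_n(\delta m_n+L)+\beta_nm_n+\gamma_n(1+\theta_n)\big(t_nm_n+(1-t_n)m_{n+1}\big)+2e_n+\rho_n.
$$

Here we used that the right-hand side is at least $1$.

For large $n$, the number $d_n=1-\gamma_n(1+\theta_n)(1-t_n)$ lies in $[t/2,1]$. Put $\kappa_n=((1-\delta)\alpha_n-\gamma_n\theta_n)/d_n$, which is comparable to $\alpha_n$, and $L'=2L/(1-\delta)$. Then

$$
m_{n+1}-L'\le(1-\kappa_n)(m_n-L')+\tfrac2t(2e_n+\rho_n).
$$

Lemma 2.2, with $b_n=c_n=0$ and $s_n=1$, gives $\max\{m_n-L',0\}\to0$.

**Step 3.** *We have $x_n\to x^*$.*

Below, $r_n$ denotes a negligible sequence that may change from line to line. By Step 2 and Lemma 2.3,

$$
y_n-y^*=t(x_n-x^*)+(1-t)(Vx_{n+1}-Vx^*)+O(|t_n-t|+\bar\lambda^n).
$$

Let $\nu$ be the constant of $V$ in (2.3), and put

$$
g_n=Bx_{n+1}-Bx^*,\qquad c_n=(1-t)\big(\nu\|g_n\|^2+t\|x_n-x_{n+1}+g_n\|^2\big).
$$

Apply (2.4) on a bounded set containing $y^*$ and all $y_n$. Together with Lemma 2.1(ii) and (2.3), this gives

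$$
\|w_n-x^*\|^2\le\|y_n-y^*\|^2+r_n\le ta_n+(1-t)a_{n+1}-c_n+r_n.
$$

Insert this in (3.3) and divide by $1-\gamma_n(1-t)\in[t,1]$. With $\kappa_n'=(1-\delta)\alpha_n/(1-\gamma_n(1-t))$, we obtain

$$
a_{n+1}\le(1-\kappa_n')a_n+\kappa_n'\frac{2\pi_n}{1-\delta}-\gamma_nc_n+r_n.
$$

If $c_{n_k}\to0$, then $x_{n_k+1}-x_{n_k}\to0$. Step 1 and the choice of $x^*$ then give $\limsup_k\pi_{n_k}\le0$. By Lemma 2.2, $a_n\to0$. □

If $\Omega\ne\emptyset$, then $y^*=x^*\in F$, and the last term of (2.4) vanishes at $z=y^*$. This is why no rate for $T^n$ appears in the consistent case. We now show that the rate is needed in general.

**Theorem 3.4.** *Let $0<\inf t_n\le\sup t_n<1$. Let $\{\omega_n\}$ be positive, nonincreasing and summable, and suppose that $\{(\sum_{k\ge n}\omega_k)^2\}$ is not negligible. Take $C=[-1,1]\times[0,1]$, $S_n=I$, $A_2=0$, $\mu_1=1$ and $f=0$. There are a firmly nonexpansive $T:C\to C$ and a $\frac9{10}$-inverse-strongly monotone gradient $A_1$ such that:*

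(i) *$\sup_{x\in C}\|T^{n+1}x-T^nx\|=O(\omega_n)$ and $T^n\to P_F$;*

(ii) *$\Omega=\emptyset$, while $\Omega_t=\Sigma=F=[-1,1]\times\{0\}$ for all $t\in(0,1)$;*

(iii) *for every $x_0$, we have $x_{n+1}-x_n\to0$, but $\{x_n\}$ diverges.*

*Proof.* **Step 1.** *Construction of $T$.*

Put $h_n=c\sum_{k\ge n}\omega_k$, where $c>0$ is chosen so that $h_0=(1-\sup t_n)/2$. Define $\phi$ on $[0,1]$ by $\phi(0)=0$, $\phi(h_n)=h_{n+1}$, affine interpolation between consecutive $h_n$, and $\phi=h_1$ on $[h_0,1]$.

The slopes of $\phi$ are $0$ or $\omega_{n+1}/\omega_n$, so they lie in $[0,1]$. Hence $T(\xi,\eta)=(\xi,\phi(\eta))$ is firmly nonexpansive. For $n\ge1$ we have $\phi^n\le h_n$, with equality on $[h_0,1]$. Since $\eta-\phi(\eta)$ is nondecreasing,

$$
0\le\phi^n-\phi^{n+1}\le h_n-h_{n+1}=c\omega_n.
$$

This proves (i), with $F=[-1,1]\times\{0\}$.

**Step 2.** *Construction of $A_1$.*

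Since $\{h_n^2\}$ is not negligible, there are $\zeta_0>0$ and finite intervals $I_j$ of positive integers, with $\min I_j\to\infty$, such that

$$
\sum_{n\in I_j}h_n^2\ge\zeta_0\Big(1+\sum_{n\in I_j}\alpha_n\Big).\tag{3.5}
$$

Define $\bar\eta_1=1$ and $\bar\eta_{n+1}=\beta_n\bar\eta_n+\gamma_nh_n$. Then $\bar\eta_n\to0$, because $\sup\beta_n<1$ and $h_n\to0$. Consequently the compact intervals

$$
K_j=\Big[\min_{n\in I_j}\gamma_nh_n,\ \max_{n\in I_j}\bar\eta_{n+1}\Big]\subset(0,1]
$$

tend to $0$. After passing to a subsequence, we may assume $\max K_{j+1}\le e^{-10}\min K_j$. There is then a $C^2$ function $\sigma$ on $\mathbf R$ with $|\sigma|,|\sigma'|,|\sigma''|\le1$ and $\sigma=(-1)^j$ on $\log K_j$.

Put $\psi(\eta)=\eta^2\sigma(\log\eta)$ and $\psi(0)=0$. Then $|\psi'(\eta)|\le3\eta$ and $|\psi''(\eta)|\le6$ for $\eta>0$. Define

$$
\Phi(\xi,\eta)=\frac12(\eta-1)^2+\frac1{100}\Big(\frac12\xi^2\eta^2-\xi\psi(\eta)\Big),\qquad A_1=\nabla\Phi.
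$$

The operator $A_1$ is continuous on $C$. For $\eta>0$,

$$
\Phi_{\xi\xi}=\frac{\eta^2}{100},\qquad|\Phi_{\xi\eta}|\le\frac{5\eta}{100},\qquad|\Phi_{\eta\eta}-1|\le\frac7{100}.
$$

So the Hessian is positive semidefinite, with trace at most $1.08$. For points $x,y$ with positive second coordinates, integration gives $A_1x-A_1y=M(x-y)$, where $M$ is symmetric with spectrum in $[0,1.08]$. By continuity, $A_1$ is $\frac9{10}$-inverse-strongly monotone on $C$. In particular, $\mu_1=1$ is admissible.

The first coordinate of $G(\xi,\eta)$ is

$$
\xi+\frac{\eta^2}{100}\big(\sigma(\log\eta)-\xi\big),
$$

and the second is at least $0.96$. Moreover, $G(\xi,0)=(\xi,1)$. Since $W=I$, this proves (ii).

**Step 3.** *Divergence.*

Write $x_n=(\xi_n,\eta_n)$. The second coordinate of $y_n$ is at least $h_0$, so $\eta_{n+1}=\beta_n\eta_n+\gamma_nh_n$ for $n\ge1$. Hence

$$
\gamma_nh_n\le\eta_{n+1}\le\bar\eta_{n+1}.
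$$

Thus $\eta_n\to0$, and $\eta_{n+1}\in K_j$ for $n\in I_j$. The numbers $\tau_n=\gamma_n(1-t_n)$ stay away from $0$ and $1$, and the first coordinate of (3.1) reads

$$
(1-\tau_n)(\xi_{n+1}-\xi_n)=-\alpha_n\xi_n+\frac{\tau_n\eta_{n+1}^2}{100}\big(\sigma(\log\eta_{n+1})-\xi_{n+1}\big).\tag{3.6}
$$

It follows that $x_{n+1}-x_n\to0$.

Suppose that $\xi_n\to\bar\xi$. Choose $s\in\{-1,1\}$ with $s\bar\xi\le0$, and let $0<\zeta\le\frac12$. Then $s\xi_n\le\zeta$ for large $n$. For large $j$ with $(-1)^j=s$ and all $n\in I_j$, equation (3.6) gives

$$
s(\xi_{n+1}-\xi_n)\ge M_1h_n^2-M_2\zeta\alpha_n,
$$

where $M_1,M_2>0$ do not depend on $j$ or $\zeta$. Take $\zeta\le M_1\zeta_0/M_2$ and sum over $I_j$. By (3.5), $s\xi_n$ increases by at least $M_1\zeta_0$ across infinitely many of these intervals. This contradicts convergence. □

The last two theorems combine into an exact criterion.

**Theorem 3.5.** *Fix $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ and $t_n=t\in(0,1)$. For a positive nonincreasing sequence $\{\omega_n\}$, the following are equivalent.*

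(a) *$\sum\omega_n<\infty$, and $\{(\sum_{k\ge n}\omega_k)^2\}$ is negligible.*

(b) *Algorithm 3.1 converges strongly for all data satisfying the standing hypotheses, $\Omega_t\ne\emptyset$, and $\sup_{x\in D}\|T^{n+1}x-T^nx\|=O(\omega_n)$ for each bounded $D\subset C$.*

(c) *It converges for all such data in which $C$ is a plane rectangle and $T$ is firmly nonexpansive.*

*If $\alpha_n\asymp n^{-p}$ with $0<p\le1$, and $\omega_n=(n+1)^{-q}$ with $q>0$, these statements hold if and only if $q>1+p/2$.*

*Proof.* Under (a), the powers converge and $\varepsilon_n(D)=O(\sum_{k\ge n}\omega_k)$. So Theorem 3.3 gives (b). Clearly (b) implies (c).

Suppose that (a) fails. If $\sum\omega_n<\infty$, Theorem 3.4 contradicts (c). Otherwise, divide the nonnegative integers into consecutive finite blocks $J_0,J_1,\dots$. Choose them so that the sums $L_j=\sum_{n\in J_j}\omega_n$ satisfy $1\le L_0\le L_1\le\cdots$, and so that $\alpha_n\le4^{-j}$ on $J_j$.

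Put $\omega_n'=2^{-j}\omega_n/L_j$ for $n\in J_j$. This sequence is positive, nonincreasing, summable and at most $\omega_n$. For $n\in J_j$,

$$
\Big(\sum_{k\ge n}\omega_k'\Big)^2\ge4^{-j}\ge\alpha_n.
$$

Theorem 3.4, applied to $\{\omega_n'\}$, again contradicts (c).

In the power case, summability means $q>1$, and the squared tails are then comparable to $n^{2-2q}$. They are $o(\alpha_n)$ if $2q-2>p$. Otherwise they are at least a positive multiple of $\alpha_n$. □

**Remark 3.6.** The square law fails for general approximations of a retraction. On the same rectangle, let $V(\xi,\eta)=(\xi,1)$, $f=0$ and $t_n=t$. For $0<k\le\frac1{16}$ and $s=\pm1$, put

$$
R_{k,s}(\xi,\eta)=(\xi+k\eta^2(s-\xi),0).
$$

Since $(1-k\eta^2)^2+16k^2\eta^2\le1$, this is a nonexpansive retraction onto $F=[-1,1]\times\{0\}$, and it is within $2k$ of $P_F$. Replace $T^n$ in (3.1) by $R_{k_n,s_n}$. Writing $y_n=(\hat\xi_n,\hat\eta_n)$, we have $\hat\xi_n=t\xi_n+(1-t)\xi_{n+1}$, $\hat\eta_n\ge1-t$, and

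$$
(1-\tau_n)(\xi_{n+1}-\xi_n)=-\alpha_n\xi_n+\gamma_nk_n\hat\eta_n^2(s_n-\hat\xi_n).
$$

If $\{k_n\}$ itself is not negligible, let $s_n$ alternate between disjoint intervals on which (2.1) fails for a fixed $\zeta$. The argument of Step 3 above then gives divergence.

Taking $T=R_{k,1}$ instead shows that $\Omega_t$ and $\Sigma$ can differ: here $\Omega_t=\{(1,0)\}$ and $\Sigma=F$. The next theorem removes this dependence on the retraction.

**Theorem 3.7.** *Let $C$ be bounded, let $T^n\to R$ uniformly on $C$, and let $\limsup\gamma_n<1$. Put $s_n=1-t_n$. If $\alpha_n/s_n\to0$ and $\{s_n(s_n+\varepsilon_n(C))\}$ is negligible, then Algorithm 3.1 converges strongly to the unique point $x^*=P_\Sigma f(x^*)$.*

*In particular, if $\varepsilon_n(C)=O(\bar\varepsilon_n)$ for a given sequence $0\le\bar\varepsilon_n\to0$, one may take $s_n=\alpha_n/(\alpha_n^{1/4}+\bar\varepsilon_n^{1/2})$.*

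*Proof.* The point $x^*$ exists by Proposition 3.2. The hypotheses imply $s_n\to0$ and $\liminf\beta_n>0$. Put $u_n=\|w_n-x_n\|$ and $z_n=Ry_n\in F$. Then

$$
\|x_{n+1}-x_n\|\le u_n+O(\alpha_n),\qquad\|z_n-x_n\|\le u_n+\varepsilon_n(C),
$$

and $y_n=x_n-s_nBx_n+O(s_nu_n+s_n^2+\bar\lambda^n)$. Since $Tx^*=x^*$, it follows that

$$
\|w_n-x^*\|^2\le a_n-2s_n\langle Bx_n,x_n-x^*\rangle+O(s_nu_n)+r_n,
$$

with $\{r_n\}$ negligible. By Lemma 2.1(iv),

$$
2\langle Bx_n,x_n-x^*\rangle\ge\|Bx_n-Bx^*\|^2+2\langle Bx^*,z_n-x^*\rangle-O(u_n+\varepsilon_n(C)).
$$

Insert these estimates in (3.3). A term $O(s_nu_n)$ is at most $\beta_nu_n^2/2+O(s_n^2)$, and $\beta_n/2\ge s_n$ for large $n$. After enlarging $r_n$, we obtain

$$
a_{n+1}\le(1-(1-\delta)\alpha_n)a_n+2\alpha_n\pi_n-\gamma_ns_nc_n+r_n,
$$

where

$$
c_n=u_n^2+\|Bx_n-Bx^*\|^2+2\langle Bx^*,z_n-x^*\rangle.
$$

All three terms are nonnegative, because $x^*\in\Sigma$.

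Suppose that $c_n\to0$ and $x_{n+1}\rightharpoonup\hat x$ along a subsequence. Along it, $x_n$ and $z_n$ also converge weakly to $\hat x$. So $\hat x\in F$ and $\langle Bx^*,\hat x-x^*\rangle=0$. Furthermore, $Bx_n\to Bx^*$, whence

$$
\tfrac12\|B\hat x-Bx_n\|^2\le\langle B\hat x-Bx_n,\hat x-x_n\rangle\to0.
$$

Thus $B\hat x=Bx^*$. For $z\in F$ we get $\langle B\hat x,z-\hat x\rangle=\langle Bx^*,z-x^*\rangle\ge0$, that is, $\hat x\in\Sigma$. Hence $\limsup_k\pi_{n_k}\le0$ whenever $c_{n_k}\to0$, and Lemma 2.2 gives $x_n\to x^*$.

For the stated choice of $s_n$, we have $\alpha_n/s_n\to0$, $s_n^2\le\alpha_n^{3/2}$ and $s_n\bar\varepsilon_n\le\alpha_n\bar\varepsilon_n^{1/2}$. □

The conditions of Theorem 3.7 are only sufficient. However, their dependence on prior information about $T$ cannot be removed by passing to another deterministic method based on values of $T$.

Let $C=[-1,1]\times[0,1]^2$, $A_1(\xi,\eta,\chi)=(0,\eta-1,0)$, $\mu_1=1$, $A_2=0$ and $S_n=I$. Then $\Sigma$ consists of the fixed points of $T$ with the largest second coordinate. For continuous convex $g:C\to\mathbf R$, let

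$$
T_gz=\operatorname*{argmin}_{w\in C}\Big\{g(w)+\tfrac12\|w-z\|^2\Big\}.
$$

This mapping is firmly nonexpansive, its fixed points are the minimizers of $g$, and its powers converge pointwise [3]. They converge uniformly by equicontinuity and compactness. So Theorem 3.7 applies to each $T_g$, with parameters depending on $g$.

A *deterministic method* produces queries $z_k\in C$ and outputs $x_k\in\mathbf R^3$, for $k\ge0$, as arbitrary functions of $Tz_0,\dots,Tz_{k-1}$. Methods using several evaluations per iteration are included by repeating outputs.

**Theorem 3.8.** *For every deterministic method there is a continuous convex $g:C\to\mathbf R$ such that, for $T=T_g$, the outputs do not converge to a point of $\Sigma$.*

*Proof.* We construct a resisting oracle, in the manner of [15], using two facts. Strong convexity gives

$$
\|T_gz-T_{g'}z\|^2\le2\sup_C|g-g'|.\tag{3.7}
$$

Also, $T_{g'}z=T_gz$ if $g'=g$ near $T_gz$, since a local minimizer of a convex function is global.

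For $j\ge0$ put

$$
E_j=\Big\{(\xi,\eta):\ |\xi|\le1,\ \ 0\le\eta\le\tfrac12+4^{-j-1}\big(1+\tfrac12(-1)^j\xi\big)\Big\}.
$$

Then $E_{j+1}\subset E_j$, and the unique highest point of $E_j$ has $\xi=(-1)^j$.

We define inductively integers $j_k$, nondegenerate closed intervals $J_k\subset[0,1]$, continuous convex functions $g_k\ge0$ with zero sets $F_k=E_{j_k}\times J_k$, and answers $w_i$, such that

$$
w_i=T_{g_k}z_i\notin F_k\qquad(i<k).\tag{3.8}
$$

Start with $j_0=0$, $J_0=[0,1]$ and $g_0=\mathrm{dist}(\cdot,F_0)$.

At stage $k$, the previous answers determine $z_k$ and $x_k$. Let $\xi_k$ be the first coordinate of $x_k$. Put $j_{k+1}=j_k+1$ if $(-1)^{j_k}\xi_k>\frac12$, and $j_{k+1}=j_k$ otherwise. Choose a nondegenerate closed interval $J_{k+1}\subset J_k$ that omits the third coordinate of $T_{g_k}z_k$, and set

$$
g_{k+1}=\max\{g_k,\ c_k\,\mathrm{dist}(\cdot,F_{k+1})\},\qquad0<c_k\le2^{-k}.
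$$

The zero set of $g_{k+1}$ is $F_{k+1}$, and $0\le g_{k+1}-g_k\le3c_k$. If $c_k$ is small, then $g_{k+1}=g_k$ near each $w_i$ with $i<k$, because $g_k(w_i)>0$. By (3.7), a small $c_k$ also ensures that $w_k:=T_{g_{k+1}}z_k$ lies outside $F_{k+1}$. We fix such a $c_k$, and (3.8) is preserved.

The functions $g_k$ increase uniformly to a continuous convex function $g$, whose zero set is $\bigcap_kF_k\ne\emptyset$. By (3.7) and (3.8), $T_gz_i=w_i$ for all $i$. So the method, applied to $T_g$, produces exactly the outputs above.

If $j_k\to\infty$, then $\xi_k>\frac12$ and $\xi_k<-\frac12$ both occur infinitely often, and the outputs diverge. Otherwise $j_k=j$ for all large $k$. Then $\mathrm{Fix}(T_g)=E_j\times\bigcap_kJ_k$, so every point of $\Sigma$ has first coordinate $(-1)^j$. But $(-1)^j\xi_k\le\frac12$ for all large $k$. In neither case do the outputs converge to a point of $\Sigma$. □
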